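\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\id}{\mathbb{I}}
\newcommand{\expct}{\mathrm{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\bf Purifying Pauli Noise Can Require Non-Clifford Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard protocols for purifying entanglement over a Pauli channel use
Clifford gates, Pauli measurements, and two-way classical communication.
We show that these operations do not always suffice. We give an explicit
Pauli channel with correlated errors on seven qubits over which EPR pairs
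can be distilled at a positive rate. Yet if even one of the two parties is
limited to stabilizer operations, no protocol produces a pair of fidelity
greater than~$1/2$. This holds for any number of channel uses, with two-way
communication and postselection.

The proof gives a general criterion for such undistillability. It involves
only the averages of the noise distribution over cosets of subspaces, and
it is tight for depolarizing noise on any number of qubits. For our
channel, we also show that each party needs~$m - O(1)$ qubits of magic
states to distill~$m$ pairs with constant probability, and that a separable
Bell-diagonal state makes distillation by stabilizer operations possible.
\end{abstract}

\section{Introduction}

\subsection{Entanglement purification over Pauli channels}

Two parties joined by a noisy quantum channel may send halves of EPR pairs
through it, and then use local operations and classical communication to
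distill a smaller number of nearly perfect pairs. When the noise consists
of random Pauli operators, the standard methods are recurrence, hashing, and
their descendants~\cite{BBPSSW,BDSW,DEJMPS,Dehaene,GL,Jansen}. All of these
are built from Clifford gates and Pauli measurements.

One might expect that nothing more is ever needed. The noise is a mixture of
Clifford gates, the shared state is a mixture of stabilizer states, and the
target is a stabilizer state. For a Pauli channel on a single qubit the
expectation is correct: either the shared state is separable, or recurrence
purifies it~\cite{BDSW}.

In this article, we show that it is wrong for a Pauli channel on seven
qubits. Entanglement can be distilled over this channel, but only if
{\em both\/} parties go beyond stabilizer operations.

The difficulty is to rule out protocols that act jointly on arbitrarily many
copies and succeed with arbitrarily small probability. Three familiar
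arguments fail to do this.
\begin{itemize}
\item Positivity of the partial transpose excludes every distillation
protocol~\cite{HHH}, so it cannot separate one class of protocols from
another.
\item The no-cloning argument excludes one-way protocols, but in general it
does not survive two-way communication, as the erasure channel
shows~\cite{BDS}. Myhr, Renes, Doherty, and L\"utkenhaus~\cite{MRDL}
analyzed when it survives certain advantage distillation steps in key
distribution.
\item In odd dimension, stabilizer states have non-negative Wigner
functions~\cite{Gross}. Li, Xie, Wu, Chen, and Li~\cite{Li} recently gave a
partial Wigner criterion for undistillability under local stabilizer
operations, and studied activation in that setting. This is the closest
earlier work. However, the stabilizer operations on qubits have no
non-negative representation of this kind~\cite{Schmid}.
\end{itemize}
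Other limits on stabilizer methods concern the rates of one-way
codes~\cite{Hamada,Tomamichel}, or the computational cost of manipulating
entanglement~\cite{Gu}. We are not aware of an earlier Pauli channel on
qubits that is distillable, but not by stabilizer protocols.

Our starting point is an observation of Dickinson and Nayak~\cite{DN}, made
in their study of approximate quantum encryption. The effect of a Pauli
channel on a stabilizer state is determined by the probabilities that the
noise gives to the cosets of one subspace. They proposed near-uniformity of
these probabilities as a notion of pseudorandomness. We introduce a relative
of their condition in which every subspace is tested together with its
symplectic complement. We prove that under this condition the no-cloning
argument {\em does\/} survive postselection by stabilizer operations. The
proof runs two coupled Markov chains on the set of channel uses that escape
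complete depolarization, and keeps the two sets disjoint at all times.

We then construct noise that meets the condition, but that can be filtered
by projecting onto a six-qubit W state.

\subsection{Preliminaries}

Background on stabilizer states may be found in Ref.~\cite{NC}.

For~$v = (a,b) \in \F^{2n}$, let~$P_v$ be the tensor product of Pauli
matrices that is proportional to~$X^a Z^b$. The symplectic product
of~$(a,b)$ and~$(a',b')$ is~$a \cdot b' + b \cdot a'$. We write~$E^\perp$
for the complement of a subspace~$E$ with respect to this product, so
that~$|E|\,|E^\perp| = 4^n$. A subspace~$L$ is {\em Lagrangian\/}
if~$L = L^\perp$. When a system is divided into blocks of qubits, its space
of labels is the orthogonal direct sum of the spaces of the blocks.

The stabilizer group of a pure stabilizer state~$\ket{\phi}$ is labeled by a
Lagrangian subspace~$L$. The vectors~$P_v\ket{\phi}$ and~$P_{v'}\ket{\phi}$
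are parallel if~$v + v' \in L$, and orthogonal
otherwise~\cite[Section~4]{DN}.

A distribution~$p$ on~$\F^{2n}$ defines a Pauli channel and a Bell-diagonal
state,
\[
R_p(\rho) = \sum_v p(v)\, P_v \rho P_v,
\qquad
\rho_p = \sum_v p(v)\, \ket{\Phi_v}\bra{\Phi_v}.
\]
Here~$\ket{\Phi_0}$ consists of~$n$ EPR pairs shared by Alice and Bob,
and~$\ket{\Phi_v} = (\id \otimes P_v)\ket{\Phi_0}$. One use of~$R_p$
creates~$\rho_p$, and teleportation through~$\rho_p$
implements~$R_p$~\cite{BDSW}. Both conversions use only the stabilizer
operations defined below. Results about copies of~$\rho_p$ therefore also
cover adaptive uses of the channel.

A {\em protocol\/} acts on~$\rho_p^{\otimes k}$, for some~$k$, by finitely
many rounds of local operations and two-way classical communication. It
either rejects, or accepts and outputs~$m$ qubits on each side. It must
accept with positive probability, however small. Its {\em fidelity\/}
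is~$\bra{\Phi_0}\tau\ket{\Phi_0}$, where~$\tau$ is the output conditioned on
acceptance. A product state achieves fidelity~$2^{-m}$. We call~$p$
{\em distillable\/} if there are protocols with~$m = \Omega(k)$ whose
acceptance probability and fidelity tend to~$1$ as~$k$ grows.

\begin{definition}
The {\em stabilizer operations\/} are Clifford gates, preparation
of~$\ket{0}$, measurement in the computational basis, and discarding of
qubits, all under arbitrary randomized classical control. A {\em Clifford
protocol\/} is a protocol in which Alice uses only stabilizer operations.
Bob is unrestricted. The distribution~$p$ is {\em Clifford-bound\/} if, for
all~$k$ and~$m$, every Clifford protocol has fidelity at most~$2^{-m}$.
\end{definition}
The state~$\rho_p$ is symmetric under exchange of the parties, so it does
not matter which of them is restricted.

We rely on the recurrence and hashing protocols in the following form.
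\begin{proposition}[Bennett et al.~\cite{BBPSSW,BDSW}]
\label{prop-recurrence}
Let~$\tau$ be a two-qubit state
with~$\bra{\Phi_0}\tau\ket{\Phi_0} > 1/2$. For any~$F < 1$, finitely many
copies of~$\tau$ can be turned, with positive probability, into a pair of
fidelity greater than~$F$. Moreover, EPR pairs can be distilled from copies
of~$\tau$ at a positive rate. For both tasks, the two parties need only
stabilizer operations.
\end{proposition}

Our criterion is expressed through the following quantity.
\begin{definition}
For a function~$g : \F^{2n} \to [0,\infty)$ and a
subspace~$E \subseteq \F^{2n}$, let~$g[E]$ be the largest average of~$g$
over a coset of~$E$. Define
\[
\kappa(g) ~=~ \max_E \; g[E] \cdot g[E^\perp],
\]
where the maximum is over all subspaces.
\end{definition}
A coset of a subspace splits into cosets of any smaller subspace, so
\begin{equation}
\label{eqn-monotone}
E \subseteq E' \quad \Longrightarrow \quad g[E'] \le g[E].
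\end{equation}
We write~$\delta_t$ for the indicator function of~$0 \in \F^{2t}$.
Since~$\delta_t[E] = 1/|E|$, we have~$\kappa(\delta_t) = 4^{-t}$.

\subsection{Statement of Results}

Our main result is an explicit channel. Let~$|a|$ denote the Hamming weight
of~$a$, and define the following set of labels~$(a,b)$ on six qubits:
\begin{equation}
\label{eqn-S}
S ~=~ \{ (0,b) : |b| \ne 3 \} \;\cup\;
      \{ (a,b) : |a| = 2, \ a \cdot b = 0 \}
  ~\subset~ \F^{12}.
\end{equation}

\begin{theorem}
\label{thm-seven}
Write a label on seven qubits as~$(h,v)$, with~$h \in \F^2$
and~$v \in \F^{12}$. Let~$p(h,v)$ be proportional to~$193$ if~$h = 0$
and~$v \in S$, and to~$64$ otherwise. Then~$p$ is distillable and
Clifford-bound. The same is true of every distribution sufficiently close
to~$p$.
\end{theorem}

On more qubits, the contrast is already large for a single copy.

\begin{theorem}
\label{thm-large}
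For every integer~$t \ge 1$, there is an explicit Clifford-bound
distribution~$p$ on the labels of~$n = 1621\,t$ qubits with the following
properties.
\begin{enumerate}
\item Local projections on one copy of~$\rho_p$ yield, with positive
probability, $t$ EPR pairs with fidelity at least~$1 - 2^{-t}$.
\item For every stabilizer state~$\phi$, all eigenvalues of~$R_p(\phi)$ lie
between~$(1 - 2^{-t})2^{-n}$ and~$(1 + 2^{-t})2^{-n}$.
\end{enumerate}
\end{theorem}

We prove both theorems in Section~\ref{sec-construction}. They rest on the
following criterion, which we prove in Section~\ref{sec-criterion}.

\begin{theorem}
\label{thm-criterion}
Let~$p$ be proportional to~$1 + g$, where~$g : \F^{2n} \to [0,\infty)$.
If~$\kappa(g) \le 1$, then~$p$ is Clifford-bound.
\end{theorem}

\begin{remark}
The constant~$1$ cannot be raised, for any~$n$. Depolarizing noise
has~$g = c\,\delta_n$, and the criterion reads~$c \le 2^n$. For
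larger~$c$, the state~$\rho_p$ itself has
fidelity~$(1+c)/(4^n+c) > 2^{-n}$.
\end{remark}

In Section~\ref{sec-missing}, we ask what must be added to a Clifford
protocol. A fixed supply of magic states is not enough, however many copies
are available.

\begin{corollary}
\label{cor-magic}
Let~$p$ be Clifford-bound. Suppose that Alice starts a Clifford protocol
with~$t$ extra qubits in an arbitrary state. If the protocol accepts with
probability~$\alpha$ and outputs~$m$ pairs with fidelity~$F$,
then~$\alpha F \le 2^{t-m}$.
\end{corollary}
A~$T$ gate can be implemented by stabilizer operations and one qubit in a
magic state~\cite{BK}. So if the parties use Clifford and~$T$ gates to
distill~$m$ pairs with constant probability and fidelity, each of them
needs~$m - O(1)$ of the latter.

On the other hand, the missing resource can be supplied by a shared state
that is both unentangled and a mixture of stabilizer states.

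\begin{proposition}
\label{prop-activation}
For every distillable~$p$, there is a separable Bell-diagonal
state~$\sigma$ such that EPR pairs can be distilled at a positive rate from
copies of~$\rho_p \otimes \sigma$, with both parties using only stabilizer
operations.
\end{proposition}

\section{An explicit channel}
\label{sec-construction}

Here we derive Theorems~\ref{thm-seven} and~\ref{thm-large} from the
criterion. We look for a test that a pair of non-stabilizer projections
passes with certainty, while every coset of a large subspace fails it with
some probability.

Let~$e_1, \ldots, e_6$ be the standard basis of~$\F^6$, and
let~$\ket{W} = \frac{1}{\sqrt 6}\sum_i \ket{e_i}$. Then
\[
\bra{W} X^a Z^b \ket{W} ~=~
\begin{cases}
(6 - 2|b|)/6 & \text{if } a = 0, \\
\bigl( (-1)^{b_i} + (-1)^{b_j} \bigr)/6 & \text{if } a = e_i + e_j,\ i \ne j, \\
0 & \text{otherwise.}
\end{cases}
\]
So~$S$ is exactly the set of labels~$v$
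with~$\bra{W}P_v\ket{W} \ne 0$. Since~$\ket{W}$ is real,
\begin{equation}
\label{eqn-filter}
\bigl( \bra{W} \otimes \bra{W} \bigr) \ket{\Phi_v}
  ~=~ \tfrac18 \, \bra{W} P_v \ket{W}.
\end{equation}
Thus, if both parties successfully project onto~$\ket{W}$, they know
that~$v \in S$. The next proposition shows that no syndrome of a six-qubit
stabilizer state gives this guarantee.

\begin{proposition}
\label{prop-S}
The set~$S$ contains no affine subspace of dimension~$6$. Consequently, its
indicator function satisfies~$\kappa(1_S) \le 63/64$.
\end{proposition}
\begin{proof}
Suppose that~$G \subseteq S$ is an affine subspace of dimension~$6$. Let~$A$
be its image under~$(a,b) \mapsto a$, and let~$r = \dim A$. The
fibres~$\{ b : (a,b) \in G \}$, for~$a \in A$, are cosets of a single
subspace~$D \subseteq \F^6$ of dimension~$6 - r$.

Every point of~$S$ satisfies~$a \cdot b = 0$. Hence~$D$ is orthogonal to~$A$
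under the dot product, and the linear span of~$A$ has dimension at most~$r$.
It follows that~$A$ is a linear subspace, and that~$D$ consists of all
vectors orthogonal to it.

Every non-zero vector of~$A$ has weight two. Two distinct such vectors must
overlap in exactly one position, because their sum also has weight two.
If~$a$ and~$a'$ are two of them, a non-zero vector of~$A$ other
than~$a, a', a + a'$ would have dot product~$1$ with all three, which is
impossible. So~$A$ is supported on at most three coordinates, say the first
three. Then~$e_4, e_5, e_6 \in D$.

Take any~$b$ in the fibre over~$a = 0$. We may change its last three
coordinates freely without leaving the fibre, and so arrange that~$|b| = 3$.
This contradicts~$G \subseteq S$.

For any subspace~$E \subseteq \F^{12}$, one of~$E$ and~$E^\perp$ has
dimension at least~$6$. Each of its cosets is a disjoint union of affine
subspaces with~$64$ points, at most~$63$ of which lie in~$S$. The other
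factor in~$1_S[E] \cdot 1_S[E^\perp]$ is at most~$1$.
\end{proof}

We combine tests on separate blocks of qubits by means of the following
inequality. Its proof is in Appendix~\ref{sec-proofs}.

\begin{proposition}
\label{prop-product}
Let~$g_1, g_2$ be non-negative functions on the labels of two blocks, and
let~$(g_1 \otimes g_2)(v_1,v_2) = g_1(v_1)\, g_2(v_2)$.
Then~$\kappa(g_1 \otimes g_2) \le \kappa(g_1)\,\kappa(g_2)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-seven}]
The distribution~$p$ is proportional to~$1 + g$,
with~$g = \frac{129}{64}\, \delta_1 \otimes 1_S$. By
Propositions~\ref{prop-S} and~\ref{prop-product},
\[
\kappa(g) ~\le~ \Bigl(\frac{129}{64}\Bigr)^2 \cdot \frac14 \cdot \frac{63}{64}
          ~=~ \frac{1048383}{1048576} ~<~ 1.
\]
So~$p$ is Clifford-bound, by Theorem~\ref{thm-criterion}.

Now let each party project the last six qubits of one copy onto~$\ket{W}$.
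By equation~(\ref{eqn-filter}), this succeeds with positive probability, and
leaves the first pair in the state~$\ket{\Phi_h}$ with probability
proportional to
\[
\sum_{v \in S} p(h,v)\, \bra{W} P_v \ket{W}^2 .
\]
These four numbers are in the ratio~$193 : 64 : 64 : 64$. The fidelity
is~$193/385 > 1/2$, so~$p$ is distillable by
Proposition~\ref{prop-recurrence}.

A distribution~$p'$ near~$p$ is proportional to~$1 + g'$,
where~$g' = p'/(\min p') - 1 \ge 0$. Both~$\kappa(g')$ and the fidelity after
the projections are continuous in~$p'$ at~$p$. The two strict inequalities
above therefore hold in a neighbourhood of~$p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-large}]
Take one block of~$t$ qubits and~$270\,t$ blocks of six qubits. Let~$p$ be
proportional to~$1 + g$, where
\[
g ~=~ 8^t \; \delta_t \otimes 1_S^{\otimes 270 t}.
\]
Since~$(63/64)^{45} < 1/2$, we
get~$\kappa(g) \le 64^t \cdot 4^{-t} \cdot 2^{-6t} = 4^{-t}$. So~$p$ is
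Clifford-bound.

If both parties project all the six-qubit blocks onto~$\ket{W}$, the
calculation above leaves~$t$ pairs with fidelity
\[
\frac{1 + 8^t}{4^t + 8^t} ~\ge~ 1 - 2^{-t}.
\]

Finally, let~$\phi$ be a stabilizer state with Lagrangian subspace~$L$. The
eigenvalues of~$R_p(\phi)$ are the probabilities of the cosets of~$L$. They
have the form~$2^{-n}(1+x)/(1+y)$, where~$x$ is the average of~$g$ over a
coset, and~$y$ is its average over all labels. Both~$x$ and~$y$ lie
between~$0$ and~$g[L] \le \sqrt{\kappa(g)} \le 2^{-t}$. The second property
follows.
\end{proof}

\section{No-cloning under postselection}
\label{sec-criterion}

This section contains the proof of Theorem~\ref{thm-criterion}. We first
bound the fidelity of a single output pair by~$5/8$, and then use recurrence
to obtain the exact bound. The first step reduces to a statement about
classical random variables.

Let~$V = V_0 \oplus V_1 \oplus \cdots \oplus V_k$. The space~$V_0 = \F^2$
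labels the output pair, and~$V_i = \F^{2n}$ labels the~$i$-th copy
of~$\rho_p$. For~$T \subseteq \{1, \ldots, k\}$, let~$V_T$ be the sum of
the~$V_i$ with~$i \in T$, and let~$z_T$ be the component of~$z \in V$
in~$V_T$.

\begin{proposition}
\label{prop-classical}
Let~$C$ be a coset of a Lagrangian subspace~$L \subset V$, and
let~$g \ge 0$ satisfy~$\kappa(g) \le 1$. Draw~$z \in C$ with probability
proportional to~$\prod_{i=1}^k (1 + g(z_i))$.
Then~$\Pr[z_0 = 0] \le 5/8$.
\end{proposition}

One may read the term~$1$ in each factor as an erasure of that copy. If the
set of unerased copies can be coupled with a disjoint set having the same
distribution, then it carries a full qubit at most half the time. The
obstacle is that conditioning on~$C$ makes the erasures dependent, in a way
that the protocol controls.

For~$T \subseteq \{1,\ldots,k\}$ and~$i \in \{0,\ldots,k\} \setminus T$, define
\[
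E_i(T) ~=~ \{ z_i : z \in L, \ z_T = 0 \} ~\subseteq~ V_i .
\]
This subspace describes the freedom left in block~$i$ when the blocks in~$T$
are fixed. We use no-cloning in the following form, which is a version of
the cleaning lemma~\cite{BT}. We will apply it to every input block as well
as to the output.

\begin{proposition}
\label{prop-cloning}
If~$T$ and~$T'$ are disjoint and neither contains~$i$,
then~$E_i(T)^\perp \subseteq E_i(T')$. The complement is taken in~$V_i$.
\end{proposition}
\begin{proof}
Let~$a \in V_i$ be orthogonal to~$E_i(T)$. As a vector of~$V$, it is then
orthogonal to~$\{ z \in L : z_T = 0 \} = L \cap V_T^\perp$. The complement
of this space is~$L + V_T$. So~$a + y \in L$ for some~$y \in V_T$. The
vector~$a + y$ vanishes on~$T'$, and its component in~$V_i$ is~$a$.
\end{proof}

The coupling below follows the pattern of Holley's proof of his correlation
inequality~\cite{Holley}. His two chains preserve an inclusion, whereas ours
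preserve disjointness.

\begin{proof}[Proof of Proposition~\ref{prop-classical}]
A {\em pinning\/} is a pair~$\pi = (T,y)$
with~$T \subseteq \{1,\ldots,k\}$ and~$y \in V_T$. Define
\[
C_\pi = \{ z \in C : z_T = y \},
\qquad
w(\pi) = |C_\pi| \prod_{i \in T} g(y_i).
\]
Let~$\Omega$ be the set of pinnings of positive weight, and let~$\nu$ be the
distribution on~$\Omega$ proportional to~$w$. The empty pinning is
in~$\Omega$, and deleting a block from a pinning in~$\Omega$ gives another
pinning in~$\Omega$.

Draw~$\pi$ from~$\nu$, and then draw~$z$ uniformly from~$C_\pi$. The
probability of a point~$z \in C$ is proportional to
\[
\sum_T \prod_{i \in T} g(z_i) ~=~ \prod_{i=1}^k (1 + g(z_i)),
\]
as in the statement. Given~$\pi = (T,y)$ and~$i \notin T$, the
component~$z_i$ is uniform on a coset of~$E_i(T)$. In particular,
\begin{equation}
\label{eqn-target}
\Pr[z_0 = 0] ~\le~ \expct_\nu \, \frac{1}{|E_0(T)|}.
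\end{equation}

{\em A Markov chain for~$\nu$.}
From the current pinning, choose~$i \in \{1,\ldots,k\}$ uniformly, and
delete block~$i$ if it is present. Call the result~$\pi_-$, and its set of
blocks~$T_-$. Then move to~$\pi_-$, or to one of its extensions to
block~$i$, with probability proportional to~$w$.

The extension that gives block~$i$ the value~$a$ has weight
\[
w(\pi_-) \cdot g(a) \cdot
\frac{ |\{ z \in C_{\pi_-} : z_i = a \}| }{ |C_{\pi_-}| }.
\]
Summing over~$a$, we find that block~$i$ is pinned with
probability~$r/(1+r)$, where~$r$ is the average of~$g$ over a coset
of~$E_i(T_-)$. Thus
\begin{equation}
\label{eqn-odds}
r ~\le~ g[E_i(T_-)].
\end{equation}
Each step resamples one block from its conditional distribution under~$\nu$,
so the chain is reversible with respect to~$\nu$. It can reach the empty
pinning from every state in~$\Omega$, and it can remain at the empty pinning
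for a step. Hence it is irreducible and aperiodic, and its distribution
converges to~$\nu$.

{\em Two disjoint copies of the chain.}
We run two copies, both starting at the empty pinning, and choose the
same~$i$ for both at every step. Suppose that their sets of blocks are
disjoint before a step. After block~$i$ is deleted, let the sets be~$T_-$
and~$T'_-$, and let~$r$ and~$r'$ be the corresponding averages of~$g$.
Write~$E = E_i(T_-)$. Proposition~\ref{prop-cloning}
gives~$E^\perp \subseteq E_i(T'_-)$. By equations~(\ref{eqn-odds})
and~(\ref{eqn-monotone}),
\[
r\,r' ~\le~ g[E] \cdot g[E_i(T'_-)] ~\le~ g[E] \cdot g[E^\perp]
      ~\le~ \kappa(g) ~\le~ 1.
\]
The inequality~$r r' \le 1$ is equivalent to
\[
\frac{r}{1+r} + \frac{r'}{1+r'} ~\le~ 1.
\]
We can therefore make the events that the two chains pin block~$i$ mutually
exclusive, while each event keeps its correct probability. A chain that pins
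the block then picks the value according to its own rule. With this
coupling, each copy is the Markov chain described above, and the two sets
remain disjoint.

{\em The output block.}
Let~$T_s$ and~$T'_s$ be the two sets after~$s$ steps.
Proposition~\ref{prop-cloning} with~$i = 0$
gives~$|E_0(T_s)| \cdot |E_0(T'_s)| \ge 4$. Each factor is~$1$, $2$, or~$4$,
so
\[
\frac{1}{|E_0(T_s)|} + \frac{1}{|E_0(T'_s)|} ~\le~ \frac54 .
\]
The two terms have the same expectation, which is therefore at most~$5/8$.
As~$s \to \infty$, this expectation tends to the right side of
equation~(\ref{eqn-target}).
\end{proof}

The passage from one output pair to several uses a standard fact, which we
verify in Appendix~\ref{sec-proofs}.

\begin{proposition}
\label{prop-onepair}
From a state of~$m$ pairs with fidelity greater than~$2^{-m}$, the parties
can obtain one pair with fidelity greater than~$1/2$, with positive
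probability. They need only stabilizer operations.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-criterion}]
Consider first a Clifford protocol with one output pair, and let~$N = nk$.
Write Bob's operations in terms of Kraus operators, and regard every
discarded system as measured. Fixing all random choices and outcomes gives a
{\em branch\/} of the protocol. It acts as~$A \otimes B$, where~$A$ and~$B$
are linear maps from~$N$ qubits to one qubit. The fidelity of the protocol
is an average of the fidelities of its accepting branches. So it is enough
to bound the fidelity of one branch of positive probability.

Let~$\ket{A} = \sum_{j,x} \bra{j}A\ket{x}\, \ket{j}\ket{x}$, let~$\ket{\bar A}$
be its complex conjugate, and define~$\ket{B}$ in the same way.
For~$z = (u,v) \in V$ with~$u \in V_0$, set
\begin{equation}
\label{eqn-branch}
\Lambda(z) ~=~ \bigl| \bra{\Phi_u} A \otimes B \ket{\Phi_v} \bigr|^2
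           ~=~ 2^{-(N+1)} \bigl| \bra{\bar A} P_z \ket{B} \bigr|^2 .
\end{equation}
The second equality follows by expanding the Bell states in the
computational basis, and using~$P_v^{\mathsf T} = \pm P_v$. The fidelity of
the branch is
\begin{equation}
\label{eqn-fidelity}
\frac{ \sum_{z :\, z_0 = 0} \Lambda(z) \prod_{i=1}^k p(z_i) }
     { \sum_{z} \Lambda(z) \prod_{i=1}^k p(z_i) } .
\end{equation}

So far we have not used the restriction on Alice. It means that~$A$ is
proportional to a product of Clifford gates, maps that append~$\ket{0}$, and
single-qubit bras~$\bra{0}$ and~$\bra{1}$. Each of these sends a stabilizer
state to a multiple of a stabilizer state. Now~$\ket{A}$ is proportional
to~$(A \otimes \id)\ket{\Phi_0}$. So~$\ket{A}$, and hence~$\ket{\bar A}$, is
a non-zero multiple of a stabilizer state.

Let~$L$ be the Lagrangian subspace of~$\ket{\bar A}$. Up to a
phase,~$P_z\ket{\bar A}$ depends only on the coset~$z + L$. So~$\Lambda$ is
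constant on each coset of~$L$. By Proposition~\ref{prop-classical}, each
coset contributes to the numerator of~(\ref{eqn-fidelity}) at most~$5/8$ of
what it contributes to the denominator. Thus every Clifford protocol with
one output pair has fidelity at most~$5/8$, for every~$k$.

Now suppose that some Clifford protocol outputs~$m$ pairs with fidelity
greater than~$2^{-m}$. Run it on several independent batches of copies,
apply Proposition~\ref{prop-onepair} to each output, and then apply
Proposition~\ref{prop-recurrence} with~$F = 5/8$. The result is a Clifford
protocol on finitely many copies that outputs one pair of fidelity greater
than~$5/8$. This is a contradiction.
\end{proof}

\section{What Clifford protocols are missing}
\label{sec-missing}

We now prove the two statements about additional resources.

\begin{proof}[Proof of Corollary~\ref{cor-magic}]
Let~$\omega$ be the state of the extra qubits. The product~$\alpha F$ is a
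positive linear functional~$f(\omega)$ of this state. Alice can prepare the
completely mixed state by stabilizer operations,
so~$f(\id/2^t) \le 2^{-m}$. Since~$\omega \le \id$, we
have~$f(\omega) \le f(\id) \le 2^{t-m}$.
\end{proof}

For the second statement, we store a successful branch in a shared state and
apply it by postselected Bell measurements. This way of implementing an
operation is due to Cirac, D\"ur, Kraus, and Lewenstein~\cite{CDKL}. For
Pauli noise, the stored state can be made Bell-diagonal.

\begin{proof}[Proof of Proposition~\ref{prop-activation}]
Since~$p$ is distillable, some unrestricted protocol has a
branch~$A \otimes B$ that turns~$\rho_p^{\otimes k}$ into one pair of
fidelity greater than~$1/2$. Equations~(\ref{eqn-branch})
and~(\ref{eqn-fidelity}) hold for this branch too.

Take the product state proportional to~$\ket{A} \otimes \ket{B}$, and
apply~$P_y \otimes P_y$ for a uniformly random~$y \in V$. The resulting
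state~$\sigma$ is separable. The random operator removes the off-diagonal
entries in the Bell basis, so~$\sigma = \rho_q$, where
\[
q(z) ~\propto~ \bigl| \bra{\Phi_z} \bigl( \ket{A} \otimes \ket{B} \bigr) \bigr|^2
     ~=~ \Lambda(z).
\]

Let~$v$ denote the label of~$\rho_p^{\otimes k}$, and~$(u,v')$ the label
of~$\sigma$. Each party measures each of their~$N$ qubits
of~$\rho_p^{\otimes k}$, together with the matching qubit of~$\sigma$, in the
Bell basis. The sum of the two parties' outcomes is~$v + v'$, and they accept
if it is zero. The unmeasured pair is then in the state~$\ket{\Phi_u}$ with
probability proportional to~$\sum_v \Lambda(u,v) \prod_i p(v_i)$. Its
fidelity is given by~(\ref{eqn-fidelity}), and so exceeds~$1/2$.
Proposition~\ref{prop-recurrence} completes the proof.
\end{proof}

Our separation concerns protocols with two-way communication. Any channel
that satisfies the criterion depolarizes its input completely with
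probability at least~$1/2$, since the average of~$g$ is at
most~$\sqrt{\kappa(g)}$. Its unassisted quantum capacity is therefore zero.
We do not know whether a Clifford-bound Pauli channel on qubits can have
positive unassisted capacity. We also do not know the least number of qubits
on which Theorem~\ref{thm-seven} has an analogue. It lies between two and
seven.

\appendix

\section{Proofs of some claims}
\label{sec-proofs}

\begin{proof}[Proof of Proposition~\ref{prop-product}]
Let~$V_1, V_2$ be the label spaces of the two blocks,
let~$g = g_1 \otimes g_2$, and let~$E \subseteq V_1 \oplus V_2$ be a
subspace. Let~$E_1 = E \cap V_1$, and let~$E_2$ be the projection of~$E$
to~$V_2$.

For a uniformly random point of a coset of~$E$, the second component is
uniform on a coset of~$E_2$. Given the second component, the first is
uniform on a coset of~$E_1$. Hence
\[
g[E] ~\le~ g_1[E_1] \cdot g_2[E_2].
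\]

A vector of~$V_2$ is orthogonal to~$E$ exactly when it is orthogonal
to~$E_2$. So~$E^\perp \cap V_2 = E_2^\perp$. The same identity, applied
to~$E^\perp$ and the first block, shows that the projection of~$E^\perp$
to~$V_1$ is~$E_1^\perp$. The argument above, with the blocks in the opposite
order, now gives
\[
g[E^\perp] ~\le~ g_1[E_1^\perp] \cdot g_2[E_2^\perp].
\]
The product of the two right sides is at most~$\kappa(g_1)\,\kappa(g_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-onepair}]
Let~$d = 2^m$, and let~$F > 1/d$ be the fidelity. The parties
apply~$\bar U \otimes U$ for a uniformly random Clifford operator~$U$. The
Clifford group contains the Pauli operators and acts transitively on the
non-zero labels. The result is therefore Bell-diagonal, with weight~$F$ on
the label~$0$, and weight~$r = (1-F)/(d^2-1)$ on each other label.

They then measure the last~$m-1$ pairs in the computational basis, and
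accept if their outcomes agree. For each label of the first pair,
exactly~$d/2$ labels of the other pairs are accepted. So the first pair has
weight~$F + (d/2 - 1)\,r$ on~$\ket{\Phi_0}$, and weight~$(d/2)\,r$ on each of
the other three Bell states. Its fidelity exceeds~$1/2$ exactly when
\[
F ~>~ (d+1)\,r ~=~ \frac{1-F}{d-1},
\]
which is equivalent to~$F > 1/d$.
\end{proof}

\end{document}
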